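# Cooling schedules for the moment problem in robust chance constrained optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A moment-robust chance constraint can be tested by optimizing the weights and locations of finitely many atoms with an annealed diffusion. We ask how fast this diffusion may be cooled. With $w$ moment constraints, $w+1$ atoms suffice to represent an optimal measure, but there are then problems that require logarithmic cooling. One more atom changes the answer. For generic smooth data on a closed connected manifold of dimension at least two, the diffusion on the feasible set converges in probability to the global optimum whenever the temperature $T$ tends to zero and $\int T\,dt=\infty$. If there is a non-global local minimizer, convergence from every starting point requires this condition. For the same data and $T\sim\kappa/t$ with $\kappa$ large, the best value found has expected error $O(\log t/t)$. In every dimension, and with genericity replaced by a constraint qualification, $T=(1+t)^{-2/5}$ gives almost sure convergence. All results are in continuous time.

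## 1 Introduction

We study simulated annealing for the moment problem

$$H^*=\min_{\nu\ge 0}\ \int_Y f\,d\nu\qquad\text{s.t.}\quad \int_Y m\,d\nu=\mu, \tag{1.1}$$

where $m=(1,m_1,\dots,m_w)$ and $\mu=(1,\mu_1,\dots,\mu_w)$. If $-f$ is the indicator of the event that a design fails, then $-H^*$ is the largest failure probability compatible with $w$ known moments. Such problems are classical [2], and they have an optimal measure with at most $w+1$ atoms [3, Theorem 3].

Parpas, Rustem and Pistikopoulos [1] solve (1.1) at every iteration of their method for robust chance constraints. They need the worst-case realizations themselves, so they optimize directly over weights and locations. This program is non-convex, and they apply a diffusion with temperature $T(t)=c/\log(2+t)$. Their formulation [1, (2.3)] has twice as many atoms as an optimal measure needs, and they go on to remove most of the surplus.

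We ask whether this subproblem needs logarithmic cooling. The answer depends on those surplus atoms. For smooth data on a closed connected manifold $Y$, and for the diffusion confined to the feasible set, we prove the following.

- With $w+2$ or more atoms, $\dim Y\ge2$ and generic data, every schedule with $T\to0$ and $\int T=\infty$ gives global convergence. The condition is necessary if a non-global local minimizer exists (Theorem 3.1).
- With $w+2$ or more atoms and only a constraint qualification, $T=(1+t)^{-2/5}$ gives global convergence in every dimension (Theorem 3.2).
- With $w+1$ atoms, logarithmic cooling is necessary for some generic problems (Theorem 3.3).

The first and third results also hold for the diffusion of [1], whose noise is not projected, as long as it stays near the feasible set.

Logarithmic schedules for diffusions go back to [4, 5]. Hajek [6] found the exact condition for finite chains in terms of barrier heights. Holley, Kusuoka and Stroock [7] estimated the spectral gap on a compact manifold up to a power of $T$. On a landscape without barriers their estimate permits some power law, with an exponent that deteriorates with the dimension. Recent work on singular landscapes [8] gives integral tests for crossing barriers, and an expected error of order $1/\log t$ under logarithmic cooling.

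It is known from neural networks that redundant units create plateaus and remove barriers [9, 10, 11]. Those results describe the landscape, and do not say how long noise takes to leave a plateau. For particle methods on measures, global convergence is known with very many particles [12], with logarithmic annealing in the mean-field limit [13], and with an added birth and death mechanism [14]. Our spare atom plays a role like that of the hot replica in [15], although all atoms here have the same temperature. We know of no earlier necessary and sufficient cooling condition for an atomic formulation.

The exponents below do not depend on $w$ or on the dimension. The constants do, and we make no complexity claim. Section 2 describes the diffusions, Section 3 states the results, and Section 4 returns to chance constraints. The convergence proofs are in the appendix.

## 2 The annealing algorithm

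### 2.1 Nonlinear programming formulation

Let $Y$ be a closed Riemannian manifold of dimension $l\ge1$, with components $Y_1,\dots,Y_n$. Let $f$ and $m$ be smooth, and let (1.1) be feasible. Section 4 reduces sets defined by inequalities to this case.

Assign $N_e\ge w+1$ atoms to $Y_e$, and let $N=\sum N_e$. Atom $i$ has a location $y_i$ in its component and a weight $\rho_i=r_i^2$, where $r_i\in\mathbb R$. A configuration $x=(r_i,y_i)_{i\le N}$ represents the measure $\nu_x=\sum\rho_i\delta_{y_i}$. Then (1.1) has the same value as

$$\min_x\ H(x)=\sum_i\rho_if(y_i)\qquad\text{s.t.}\quad G(x)=\sum_i\rho_im(y_i)-\mu=0. \tag{2.1}$$

The feasible set $\mathcal M$ is compact, and we use the product metric on configurations.

**A 2.1.** The Jacobian $J=DG$ has full rank on $\mathcal M$.

### 2.2 Diffusions for the constrained problem

Fix a thin compact tube $\mathcal U=\{|G|\le\epsilon_0\}$, on which $J$ has full rank and the nearest point projection $\Pi$ onto $\mathcal M$ is smooth. Put

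$$\lambda(x)=(JJ^T)^{-1}(G-J\nabla H),\qquad b=-\nabla H-J^T\lambda .$$

Then $Jb=-G$, and $b=-\nabla_{\mathcal M}H$ on $\mathcal M$. A *schedule* is a continuous function $T:[0,\infty)\to(0,1]$ that tends to zero. We consider two processes, both started on $\mathcal M$.

The *free diffusion* is that of [1, (2.6)–(2.7)], with $B$ a Brownian motion on the space of configurations:

$$dX=b\,dt-T(t)J^T(JJ^T)^{-1}\Delta G\,dt+\sqrt{T(t)}\,dB .$$

Its state space is $\mathcal S=\mathcal U$, and we stop it at the time $\tau$ when it reaches $\partial\mathcal U$. The *projected diffusion* lives on $\mathcal S=\mathcal M$ and has generator $b\cdot\nabla+\frac T2\Delta_{\mathcal M}$. For it we set $\tau=\infty$.

Both generators have the form

$$L_T=b\cdot\nabla+T\mathcal A,\qquad \mathcal A=\tfrac12\Delta_{\mathcal S}+\text{a smooth vector field}.$$

For an integer $q\ge2$, Young's inequality gives $L_T|G|^{2q}=-2q|G|^{2q}+O(T|G|^{2q-2})\le C_qT^q$. Hence $\mathbb P(\tau<\infty)\le C_q'\int_0^\infty T^q$, with $C_q'$ independent of the schedule.

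We measure progress by Fletcher's penalty function [16],

$$V=H+\lambda\cdot G+K_0|G|^2 .$$

A dot will denote differentiation along $b$. For $K_0$ large,

$$\dot V\le-\tfrac12|b|^2,\qquad V\ge H\circ\Pi+|G|^2\ge H^* . \tag{2.2}$$

Indeed, $\dot V=-|b|^2+G\cdot\dot\lambda-2K_0|G|^2$ and $\dot\lambda=O(|b|)$. The second inequality holds because the normal derivative of $H+\lambda\cdot G$ vanishes on $\mathcal M$. Thus $V=H$ on $\mathcal M$, and $V=H^*$ exactly at the solutions of (2.1).

### 2.3 Stationary measures

Write $p_\lambda=f+\lambda\cdot m$ and $p_x=p_{\lambda(x)}$. The drift is

$$\dot r_i=-2r_ip_x(y_i),\qquad \dot y_i=-\rho_i\nabla p_x(y_i). \tag{2.3}$$

If $b(x)=0$, we call $\nu=\nu_x$ *stationary*. Write $\nu=\sum_{j=1}^ka_j\delta_{z_j}$ with $a_j>0$ and distinct $z_j$, and put $\lambda^*=\lambda(x)$ and $p=p_{\lambda^*}$. Then $(a,z,\lambda^*)$ is a zero of

$$\Xi(a,z,\lambda)=\Big(\sum_ja_jm(z_j)-\mu,\ \big(p_\lambda(z_j),\nabla p_\lambda(z_j)\big)_{j\le k}\Big).$$

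The drift vanishes on the whole compact set $\mathcal C_\nu=\{x:\nu_x=\nu\}$. Every feasible $\nu'$ satisfies

$$\int p\,d\nu'=\int f\,d\nu'-\int f\,d\nu , \tag{2.4}$$

so $p$ is negative somewhere unless $\nu$ is optimal.

**A 2.2.** Every stationary measure is nondegenerate, in the following sense.

1. The $z_j$ are the only points where $p$ and $\nabla p$ both vanish, and the Hessian of $p$ is nonsingular there.
2. The derivative of $\Xi$ at $(a,z,\lambda^*)$ is invertible.

**A 2.3.** For every non-optimal stationary measure, $p$ is negative somewhere on a component $Y_e$ that contains fewer than $N_e$ of the $z_j$.

Condition 2 makes the vectors $m(z_j)$ linearly independent, so $k\le w+1$. Hence A 2.3 follows from A 2.2 when every $N_e\ge w+2$. The first two assumptions are generic.

**Proposition 2.4.** *Let $\mathcal V$ be a finite-dimensional space of smooth functions that interpolates arbitrary 2-jets at any $N+1$ points of $Y$, such as the polynomials of high enough degree in an embedding. For almost every $(\mu_1,\dots,\mu_w)$ and almost every $v\in\mathcal V$, assumptions A 2.1 and A 2.2 hold with $f+v$ in place of $f$.*

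*Proof.* A 2.1 is Sard's theorem for the moment map on $\{\sum\rho_i=1\}$.

Fix $k\le N$. The map $\Xi$ is a submersion jointly in $(a,z,\lambda)$ and the parameters $(\mu,v)$. Its zero set is therefore a manifold of the same dimension as the parameter space. Condition 2 holds at every regular value of the projection to the parameters, so Sard's theorem applies.

Condition 1 fails only if a Hessian is singular, or if $p$ and $\nabla p$ vanish at a further point. The first is a condition of positive codimension. The second adds $l$ unknowns and $l+1$ equations. By the interpolation property, each defines a finite union of manifolds of lower dimension, whose projection is a null set. ∎

## 3 Convergence of the algorithm

Write $\Gamma(t)=\int_0^tT$.

**Theorem 3.1.** *Let $l\ge2$, and assume A 2.1–A 2.3. The following hold for both diffusions.*

*(a) For every $\eta>0$ and every integer $q\ge2$ there are $c,C>0$, independent of the schedule and the starting point, such that*

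$$\mathbb P\big(t<\tau,\ V(X_t)>H^*+\eta\big)\le Ce^{-c\Gamma(t)}+C\int_0^tT(t')^q\,e^{-c(\Gamma(t)-\Gamma(t'))}\,dt' .$$

*This tends to zero if $\int_0^\infty T=\infty$. If in addition $\int_0^\infty T^q<\infty$, then $V(X_t)\to H^*$ almost surely on $\{\tau=\infty\}$.*

*(b) Suppose that $\int_0^\infty T<\infty$, and that the component of $\mathcal M$ containing $X_0$ contains a non-global local minimizer of (2.1). Then with positive probability $\tau=\infty$ and $\liminf V(X_t)>H^*$.*

*(c) There is $\kappa_0$ such that, for $T(t)=\kappa/(t_0+t)$ with $t_0\ge\kappa\ge\kappa_0$,*

$$\mathbb E\int_0^{t\wedge\tau}\big(V(X_{t'})-H^*\big)\,dt'=O(\log t).$$

*In particular, the projected diffusion satisfies $\mathbb E\min_{t'\le t}H(X_{t'})-H^*=O(\log t/t)$.*

The idea is as follows. An atom of negligible weight feels almost no force on its location, so it diffuses. When it reaches $\{p<0\}$, its weight grows and the cost falls. This takes a time of order $1/T$.

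The difficulty is that the spare atom need not have small weight. It can share a support point with another atom, and it can be recaptured whenever it passes one. The local model is $H=r^2|y|^2$. Here $|y|^2-r^2$ is conserved by the gradient flow, a balance law familiar from [17], and its Laplacian is $2(l-1)$. For $l\ge2$ the noise therefore drives the atom from the merged state $y=0$ to the free state $r=0$. The appendix turns this observation into a global Lyapunov function.

Without nondegeneracy we obtain a slower power law.

**Theorem 3.2.** *Let $l\ge1$, assume A 2.1, and let $N_e\ge w+2$ on each of the $n$ components of $Y$. Let $T$ be a nonincreasing $C^1$ schedule with*

$$\int_0^\infty T^{2+n/2}=\infty,\qquad \int_0^\infty T^q<\infty\ \text{ for some } q.$$

*Then the projected diffusion satisfies $H(X_t)\to H^*$ almost surely.*

For connected $Y$ this includes $T=(1+t)^{-\beta}$ with $0<\beta\le2/5$. We do not know whether this exponent is optimal, nor the exact condition for generic data when $l=1$.

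The last result shows that Theorem 3.1(b) is not vacuous, and that the spare atom is needed.

**Theorem 3.3.** *Let $Y$ be connected, and let $1,m_1,\dots,m_w$ be linearly independent. There is a nonempty $C^2$-open set of pairs $(f,\mu)$ such that, for each of them that satisfies A 2.1 and A 2.2:*

*(a) problem (2.1) has a non-global local minimizer $x^0$;*

*(b) if $N=w+1$, there is $c_0>0$ with the following property. If $T(t)\le c_0/\log t$ for all large $t$, then either diffusion started at $x^0$ has $\tau=\infty$ and $\liminf V(X_t)>H^*$ with positive probability.*

## 4 Application to robust chance constraints

Problem [1, (2.3)] places $w+1$ atoms in the set $A$ of violating realizations and $w+1$ atoms in the support $\Omega$. It maximizes the mass of the first group. Call its value $\Phi$.

Suppose that $A$ and $\Omega$ are compact connected subsets of $\mathbb R^l$, each defined by finitely many smooth inequalities $g_j\ge0$ with linearly independent active gradients. With slack variables, $\{(y,\sigma):g_j(y)=\sigma_j^2\}$ is a closed $l$-manifold. Each of its components projects onto the original set. Choose such components $Y_1$ for $A$ and $Y_2$ for $\Omega$, and set $f=-1$ on $Y_1$ and $f=0$ on $Y_2$. We obtain (2.1) with $N_1=N_2=w+1$ and $H^*=-\Phi$.

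**Corollary 4.1.** *In this setting the following hold for almost every feasible $\mu$.*

*(a) Let $l\ge2$ and $\Phi<1$. For almost every sufficiently small $v\in\mathcal V$, Theorem 3.1 applies to the cost $f+v$, whose optimal value is within $\sup|v|$ of $-\Phi$.*

*(b) With one more atom of each kind and no perturbation, the projected diffusion with $T=(1+t)^{-1/3}$ satisfies $H(X_t)\to-\Phi$ almost surely.*

*Proof.* Part (b) is Theorem 3.2 with $n=2$. For (a), only A 2.3 remains to be checked.

If a stationary measure charges both components, each contains at most $w$ support points, and A 2.3 holds. It cannot live on $Y_1$ alone, since $\Phi<1$. If it lives on $Y_2$ alone, then $\nabla H$ and hence $\lambda^*$ are $O(\|v\|_{C^1})$. So $p<0$ on $Y_1$, which contains no support point. ∎

Thus, under these conditions, the first formulation in [1] already has enough atoms for $1/t$ cooling. The reduced problem $(M_k)$ of [1] keeps a single violating atom, and this can create barriers. For example, let $\Omega$ be the unit ball and prescribe only a zero mean. The largest mass that can be placed at $y$ is $1/(1+|y|)$. So $(M_k)$ contains the problem of finding the point of $A$ nearest to the origin, and every strict non-global local solution of that problem lies behind a barrier.

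## Appendix

We first construct a Lyapunov function near each stationary measure, and then join these functions together. The letters $c,C$ denote positive constants that may change from line to line.

Some of our functions are locally the maximum or minimum of finitely many $C^2$ *branches*. A statement about derivatives of such a function refers to every branch that is active at the point. If $F$ is locally a minimum and $L_TF\le g$ in this sense, then $F(X_t)-\int_0^tg$, stopped at $\tau$, is a supermartingale. This follows from Tanaka's formula, in which the local time terms are nonpositive.

For Lemmas A.1–A.3, fix a nondegenerate stationary measure $\nu=\sum a_j\delta_{z_j}$, with value $h$ and function $p$. Put

$$d(y)=\min\big(1,\operatorname{dist}(y,\operatorname{supp}\nu)\big),\qquad d_i=d(y_i).$$

Choose cutoffs $\chi_j$ with values in $[0,1]$, supported in small disjoint balls about the $z_j$ and equal to 1 on smaller balls $B_j$. Put $\chi=\sum_j\chi_j$ and $R_j=\sum_i\chi_j(y_i)\rho_i$.

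**Lemma A.1.** *Near $\mathcal C_\nu$,*

$$|\lambda(x)-\lambda^*|+\sum_i\rho_id_i+\sum_j|R_j-a_j|\le C|b| .$$

*Proof.* By condition 1, $p_x$ has a unique critical point $z_j'$ near $z_j$. Moreover $|p_x|+|\nabla p_x|\ge c\,d'$, where $d'$ is the truncated distance to these points. So (2.3) gives $\sum\rho_id'(y_i)\le C|b|$. Since $|G|\le C|b|$, it follows that $\sum R_jm(z_j')-\mu=O(|b|)$.

Some atom near $z_j$ has weight at least $a_j/2N$. It lies within $O(|b|)$ of $z_j'$, and $p_x=O(|b|)$ at its location. Hence $p_x(z_j')=O(|b|)$.

We have shown that $\Xi(R,z',\lambda(x))=O(|b|)$. By condition 2 and the inverse function theorem, $(R,z',\lambda(x))$ is within $O(|b|)$ of $(a,z,\lambda^*)$. ∎

In particular, all zeros of $b$ near $\mathcal C_\nu$ belong to $\mathcal C_\nu$. By compactness, A 2.2 implies that there are finitely many stationary measures.

**Lemma A.2.** *Let $l\ge2$, and let $p$ be negative somewhere on $Y_e$. There are smooth functions $u,s$ on $Y_e$ such that:*

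*(i) $\nabla u(z_j)=0$, and $s=-1$ near $z_j$, for each $z_j\in Y_e$;*

*(ii) $Q:=-\nabla u\cdot\nabla p-4sp\ge c\,d^2$;*

*(iii) $\Delta u+2s>0$ at every critical point of $u$.*

*Proof.* Let $Z=Y_e\cap\operatorname{supp}\nu$. In normal coordinates about $z_j\in Z$, take $u_0=|y|^2-\epsilon p$ and $s=-1$. Since $2y\cdot\nabla p=4p+O(|y|^3)$, we get

$$Q=\epsilon|\nabla p|^2+O(|y|^3).$$

For small $\epsilon$ we also have $\Delta u_0(z_j)-2=2(l-1)-\epsilon\Delta p(z_j)>0$. So (i)–(iii) hold on small closed balls $D_j$, in which $z_j$ is the only critical point of $u_0$ and is nondegenerate.

Extend $u_0$ to a Morse function on $Y_e$. Since $l\ge2$, the complement of the balls is connected. A diffeomorphism supported in this complement moves all the other critical points into $\{p<0\}$. We may therefore assume $\nabla u_0\ne0$ on $\{p\ge0\}\setminus Z$.

Take a cutoff $\zeta$ with values in $[0,1]$ that vanishes near $Z$ and equals 1 outside the balls. Put

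$$u=u_0+\frac{K_1}{K_2}\,\zeta e^{-K_2p}.$$

On the compact set $\{p=0\}\cap\operatorname{supp}\zeta$ we have $\nabla p\ne0$ and

$$\nabla u\cdot\nabla p=\nabla u_0\cdot\nabla p-K_1\zeta|\nabla p|^2+O(K_1/K_2).$$

The first term is negative inside the balls. Choosing $K_1$ large and then $K_2$ large, we obtain $\nabla u\cdot\nabla p<0$ on $\{p=0\}\setminus Z$.

At a critical point of $u$ in $\{p\ge0\}\cap\operatorname{supp}\zeta$,

$$K_1\zeta e^{-K_2p}\nabla p=\nabla u_0+O(K_1/K_2).$$

So $\zeta e^{-K_2p}|\nabla p|\ge c$, uniformly in large $K_2$. As $\zeta e^{-K_2p}\le1$, this gives

$$\Delta u=K_1K_2\zeta e^{-K_2p}|\nabla p|^2+O(1)\ge K_1K_2c^2-O(1)>0$$

for large $K_2$.

It remains to choose $s$. At each point outside $Z$ we need $Q>0$, together with (iii) if the point is critical. These conditions can be met as follows.

- Where $p<0$, take $s$ large.
- Where $p=0$, any $s$ will do.
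- Where $p>0$ and $\nabla u\ne0$, take $s$ very negative.
- Where $p>0$ and $\nabla u=0$, take $s$ slightly negative.

The conditions are convex in $s$, and a value that works at a point works nearby. A partition of unity, with $s=-1$ near $Z$, completes the proof. ∎

The next lemma is the main step. Its logarithmic term is suggested by the relative entropy used in [12].

**Lemma A.3.** *Let $Y'$ be a union of components of $Y$, and let $u,s$ satisfy (i) and (ii) on $Y'$. Near $\mathcal C_\nu$ there is a function $W$, locally a maximum of smooth branches, with the following properties.*

*Each branch singles out, for each $z_j\in Y'$, one atom near $z_j$ whose weight is bounded below. If $I$ is the set of the remaining atoms on $Y'$, then*

$$\dot W\ge cE,\qquad E=\sum_{i\in I}\rho_id_i^2 .$$

*If (iii) also holds and $I\neq\emptyset$, then $\mathcal Ae^{MW}>0$ on $\mathcal C_\nu$ for all large $M$.*

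*Proof.* In this proof, $j$ ranges over the support points in $Y'$. Consider tuples $\mathbf i=(i_j)$ of atoms with $y_{i_j}\in B_j$ and $\rho_{i_j}\ge\vartheta$, where $\vartheta>0$ is small. Put $\tilde s=s+\chi$, which vanishes near $\operatorname{supp}\nu$, and define

$$S=\sum_ja_j\log\frac{R_j}{\rho_{i_j}},\qquad W_{\mathbf i}=\sum_{i\in I}\big(u(y_i)+\rho_i\tilde s(y_i)\big)-S-KS\,(V-h).$$

Let $W=\max_{\mathbf i}W_{\mathbf i}$.

On $\mathcal C_\nu$ we have $W_{\mathbf i}=\sum a_j\log(\rho_{i_j}/a_j)+O(1)$, uniformly in $\vartheta$ and $K$. The heaviest atoms have $\rho_{i_j}\ge a_j/N$. Fix $\vartheta$ so small that no tuple with some $\rho_{i_j}\le2\vartheta$ is active on $\mathcal C_\nu$. For each $K$ the same is then true nearby. Lemma A.1 also gives $d_{i_j}=O(|b|)$, so $y_{i_j}$ stays away from $\partial B_j$. Hence $W$ is locally a maximum of smooth branches.

*Step 1: the drift.* Write $\mathcal R$ for any quantity that, for each $\varepsilon>0$, is bounded by $\varepsilon E+C_\varepsilon S|b|^2$ sufficiently near $\mathcal C_\nu$. Since $S\ge c\sum_I\chi(y_i)\rho_i$, the following are of this type:

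$$|b|^2\sum_I\chi(y_i)\rho_i,\qquad |b|\sum_I\rho_id_i,\qquad \sum_I\rho_i^2g(y_i),$$

where $g$ is bounded and vanishes near $\operatorname{supp}\nu$. For the second, use Young's inequality for atoms in the $B_j$, and $d_i\ge c$ for the others. For the third, use Lemma A.1.

By (2.3), $\dot\rho_i=-4\rho_ip_x(y_i)$. Therefore

$$\dot S=-4\sum_j\frac{a_j}{R_j}\sum_{i\in I}\chi_j(y_i)\rho_i\big(p_x(y_i)-p_x(y_{i_j})\big)+\mathcal R .$$

For $y_i\in\operatorname{supp}\chi_j$, Lemma A.1 gives

$$p_x(y_i)-p_x(y_{i_j})=p(y_i)+O(|b|d_i+|b|^2).$$

Also $|p|\le Cd^2$, and $a_j/R_j\to1$ as $x$ approaches $\mathcal C_\nu$. Hence

$$\dot S=-4\sum_I\rho_i\,\chi(y_i)p(y_i)+\mathcal R .$$

Since $|\nabla u|+|\tilde s|\le Cd$, the derivative of the first sum in $W_{\mathbf i}$ is

$$-\sum_I\rho_i\,(\nabla u\cdot\nabla p+4\tilde sp)(y_i)+\mathcal R .$$

Subtracting $\dot S$ leaves $\sum_I\rho_iQ(y_i)+\mathcal R$. By (ii) and (2.2),

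$$\dot W_{\mathbf i}\ge cE-CS|b|^2+\tfrac K2S|b|^2-CK|V-h|\,(E+S|b|^2).$$

Choose $K$ large, and then shrink the neighbourhood. This gives $\dot W_{\mathbf i}\ge cE/2$.

*Step 2: the noise.* Assume (iii) and $I\ne\emptyset$, and let $x\in\mathcal C_\nu$. We claim that either $\nabla_{\mathcal S}W_{\mathbf i}\ne0$ or $\mathcal AW_{\mathbf i}>0$ at $x$.

Suppose that some $i\in I$ has positive weight, so that $y_i=z_j$ for some $j$. Transferring weight from $i$ to $i_j$ defines a curve in $\mathcal C_\nu$. Along it, $W_{\mathbf i}$ equals $a_j\log\rho_{i_j}$ plus a constant. So the gradient is nonzero.

Otherwise $r_i=0$ for all $i\in I$, and $\rho_{i_j}=a_j$. Up to terms of third order at $x$,

$$W_{\mathbf i}=\sum_I\big(u(y_i)+r_i^2s(y_i)\big).$$

The directions $(r_i,y_i)$ with $i\in I$ lie in the kernel of $J$, so they are tangent to $\mathcal S$. If $\nabla_{\mathcal S}W_{\mathbf i}=0$, then every $y_i$ with $i\in I$ is a critical point of $u$, and the full gradient vanishes too. In that case $2\mathcal AW_{\mathbf i}$ is the trace of the Hessian on $T_x\mathcal S$, namely $\sum_I(\Delta u+2s)(y_i)>0$. This proves the claim.

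Finally, as in Hopf's maximum principle,

$$\mathcal Ae^{MW}=Me^{MW}\big(\mathcal AW+\tfrac M2|\nabla_{\mathcal S}W|^2\big).$$

By the claim and compactness, this is positive on $\mathcal C_\nu$ for large $M$. ∎

**Proposition A.4.** *Under the assumptions of Theorem 3.1, let $\eta>0$ be small and let $q\ge2$ be an integer. There is a continuous $F\ge0$ on $\mathcal S$, locally a minimum of $C^2$ branches and positive exactly where $V>H^*+\eta$, such that*

$$L_TF\le-cTF+CT^q\qquad(0<T\le1). \tag{A.1}$$

*Proof.* Say that a function $F$ is *good* at a point if $\dot F<0$, or if $\dot F=0$ and $\mathcal AF<0$. If $F$ is good on a compact set, then $L_TF\le-cT$ there for all small $T$.

Let $\nu$ be stationary and not optimal. Apply Lemmas A.2 and A.3 to the component given by A 2.3. For small $\epsilon$, the function $F_\nu=\epsilon V-e^{MW}$ is good near $\mathcal C_\nu$.

Next fix a stationary value $h>H^*$. Let $\mathcal C_h$ be the union of the sets $\mathcal C_\nu$ at this level, and regard the $F_\nu$ as one function $F^0$ near $\mathcal C_h$. Choose cutoffs $\psi_1,\psi_2$, supported where $F^0$ is good, with $\psi_2=1$ near $\mathcal C_h$ and $\psi_1=1$ near $\operatorname{supp}\psi_2$. Put

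$$F_h=\psi_1F^0+K(1-\psi_2)(V-h).$$

On $\{V=h\}$ the second term has derivative $K(1-\psi_2)\dot V$. So, for large $K$, $\dot F_h<0$ on $\{V=h\}\setminus\mathcal C_h$. Near $\mathcal C_h$ we have $F_h=F^0$. Hence $F_h$ is good on a slab $|V-h|\le3\delta$. Adding a constant, we may assume $F_h\ge0$.

Put $\alpha=H^*+\eta$, where $\eta$ is so small that $(H^*,H^*+3\eta]$ contains no stationary value. Take $\delta$ so small that the slabs are disjoint and lie above $\alpha+\eta$.

Choose a nondecreasing $C^2$ function $\Theta$ with $\Theta(v)=(v-\alpha)_+^{q+1}$ for $v\le\alpha+\eta$. For $v>\alpha$, let $\Theta'$ vanish exactly on the intervals $[h-\delta,h+\delta]$. Let $\zeta\ge0$ be a cutoff equal to 1 on $[-2\delta,2\delta]$ and supported in $(-3\delta,3\delta)$. Define

$$F=K'\Theta(V)+\sum_h\zeta(V-h)F_h .$$

This function is good on each set $|V-h|<2\delta$. On the rest of $\{V\ge\alpha+\eta\}$ we have $\dot V\le-c$ and $\Theta'(V)\ge c$, so it is good there for large $K'$. Since $F$ is bounded, (A.1) holds on $\{V\ge\alpha+\eta\}$ for small $T$. Enlarging $C$ covers the remaining $T$.

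On $\{V\le\alpha+\eta\}$, put $v=(V-\alpha)_+$. Young's inequality gives

$$L_TF\le-cv^q+CTv^{q-1}\le-c'F+C'T^q, \tag{A.2}$$

which implies (A.1). ∎

### Proof of Theorem 3.1

**(a)** It suffices to treat small $\eta$. Take $F$ from Proposition A.4, with $\eta/2$ in place of $\eta$, and apply (A.1) to $e^{c\Gamma(t)}F(X_t)$. This shows that $\mathbb E[F(X_t);t<\tau]$ satisfies the stated bound, and Markov's inequality gives the estimate. The bound tends to zero when $\Gamma(t)\to\infty$, because $T^{q-1}\to0$.

If $\int T^q<\infty$, then $F(X_{t\wedge\tau})+C\int_{t\wedge\tau}^\infty T^q$ is a nonnegative supermartingale, so it converges. By Fatou's lemma its limit is zero on $\{\tau=\infty\}$. Now let $\eta\to0$.

**(b)** Let $x^0\in\mathcal C_\nu$ be the local minimizer, with value $h>H^*$. Nearby points of $\mathcal C_\nu$ are also local minimizers, and $\{p=0\}$ is nowhere dense. We may therefore assume that $p(y_i^0)\ne0$ for every atom of weight zero. For such an atom, (2.3) gives $\dot y_i=O(\rho_i)=O(|b|^2)$ near $x^0$.

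For two atoms $i,i'$ of positive weight at the same $z_j$, Lemma A.1 gives $d_i,d_{i'}=O(|b|)$. The derivative of $\log(\rho_i/\rho_{i'})$ is then

$$-4\big(p_x(y_i)-p_x(y_{i'})\big)=O(|b|^2).$$

Collect these logarithms, and local coordinates of the zero-weight atoms' locations, in a vector $\xi$ normalized by $\xi(x^0)=0$. For large $K$, the function $U=K(V-h)+|\xi|^2$ satisfies $\dot U\le0$ on a small closed ball $D$ about $x^0$. So $L_TU\le CT$ on $D$.

By (2.2), $V\ge h$ on a neighbourhood of $D$. If $U(x)=0$, then $x$ is a local minimizer of $V$, so $b(x)=0$ and $x\in\mathcal C_\nu$. Then $\xi(x)=0$ forces $x=x^0$. Hence $U\ge\varepsilon>0$ on $\partial D$.

Choose $t_1$ with $C\int_{t_1}^\infty T<\varepsilon/4$. The diffusion is nondegenerate, so with positive probability $t_1<\tau$ and $X_{t_1}\in D\cap\{U<\varepsilon/4\}$. By the supermartingale inequality, it then stays in $D$ forever with probability at least $1/2$.

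**(c)** Let $\nu$ be an optimal stationary measure. We first show that $p\ge0$. By condition 2, we can add a mass $\varepsilon$ at any point $y$ and restore feasibility by an $O(\varepsilon)$ change in $(a,z)$. By (2.4), the cost changes by $\varepsilon p(y)+O(\varepsilon^2)$, so $p(y)\ge0$. Condition 1 now gives $p\ge cd^2$.

Lemma A.3 therefore applies with $Y'=Y$, $u=0$ and $s=-1$. Near $\mathcal C_\nu$, Lemma A.1 also gives

$$V-H^*=\sum_i\rho_ip(y_i)+(\lambda-\lambda^*)\cdot G+K_0|G|^2\le C(E+|b|^2).$$

Take $\eta$ so small that $(H^*,H^*+3\eta]$ contains no stationary value, and that these constructions, for the finitely many optimal $\nu$, cover $\{V\le H^*+3\eta\}$. Let $\zeta\ge0$ be a cutoff equal to 1 below $H^*+2\eta$ and to 0 above $H^*+3\eta$.

For large $K$, the bounded function $U=KV-\zeta(V)W$ satisfies $\dot U\le0$ everywhere, and $\dot U\le-c(V-H^*)$ on $\{V\le H^*+2\eta\}$. With $F$ from Proposition A.4 for $q=2$, we obtain

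$$L_TU\le-c(V-H^*)+CF+CT .$$

For large $\kappa$, the bound in the proof of (a) gives $\mathbb E[F(X_t);t<\tau]=O(1/t)$. Integrating the last inequality proves (c). ∎

### Proof of Theorem 3.2

We combine paths, as in [7], with the dissipation of free energy, as in [18]. Work on the component of $\mathcal M$ that contains $X_0$, with normalized volume. Put

$$\pi=e^{-2H/T}\,\mathrm{vol},\qquad \|\phi\|^2=\int\phi^2d\pi,\qquad \mathcal E(\phi)=\int|\nabla\phi|^2d\pi .$$

By Sard's theorem there are $H^*<\alpha<\alpha'<\alpha''$, arbitrarily close to $H^*$, such that $[\alpha,\alpha'']$ contains no critical value of $H$ on $\mathcal M$. We first prove that, for small $T$ and all smooth $\phi$,

$$\int_{\{H\ge\alpha'\}}\phi^2d\pi\le CT^{-n/2}\mathcal E(\phi)+e^{-c/T}\|\phi\|^2 . \tag{A.3}$$

*Step 1: transport.* Run finitely many fixed smooth vector fields on $\mathcal M$ in succession, each for a fixed time. Suppose that, on paths starting in a set $D$, the value of $H$ never rises more than $CT$ above its initial value, and ends at least $c$ below it. Write $\phi$ at the starting point as its final value minus the integral of its derivative. The Jacobians of the flows are bounded, so Cauchy–Schwarz and a change of variables give

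$$\int_D\phi^2d\pi\le C\mathcal E(\phi)+Ce^{-2c/T}\|\phi\|^2 . \tag{A.4}$$

Using the gradient flow, we obtain (A.4) for the band $\{\alpha\le H\le\alpha'\}$.

*Step 2: moving a light atom.* Let $\Lambda$ be the set of configurations in which every component $Y_e$ carries an atom of weight at most $2T$. We prove (A.4) for $\Lambda\cap\{H\ge\alpha\}$. Fix the indices of these atoms. By compactness, it suffices to work near a point $x^0\in\mathcal M$ where their weights vanish and $H\ge\alpha$.

The first component of $Jb=0$ says that $\int p_{x^0}d\nu_{x^0}=0$. So the integral of $p_{x^0}$ against an optimal measure is $H^*-H(x^0)<0$. Choose $y^*$ with $p_{x^0}(y^*)<0$, and let $i$ be the light atom on its component.

Take a vector field on $Y$ whose time-one flow carries $y_i^0$ to $y^*$. Let it act on $y_i$, and let $v_1$ be its orthogonal projection onto $T\mathcal M$. Then

$$v_1r_i=O(|r_i|^3),\qquad v_1H=O(r_i^2).$$

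On $\{r_i=0\}$ the field $v_1$ moves only $y_i$, and leaves $\lambda(x)$ unchanged. Its time-one flow therefore keeps $r_i=O(\sqrt T)$, changes $H$ by $O(T)$, and takes a neighbourhood of $x^0$ into a region where $p_x(y_i)\le-c$.

Next run the projection $v_2$ of $\partial/\partial r_i$ for a short fixed time. We have

$$v_2r_i=1+O(r_i^2),\qquad v_2H=2r_ip_x(y_i).$$

So $H$ rises by at most $O(T)$ while $r_i<0$, and then falls by a fixed amount. Step 1 applies.

*Step 3: creating light atoms.* We show that every smooth $\psi$ satisfies

$$\|\psi\|^2\le CT^{-n/2}\Big(\int_\Lambda\psi^2d\pi+\mathcal E(\psi)\Big). \tag{A.5}$$

Extend $\psi$ to a tube $\{|G|\le\epsilon\}$ by $\psi\circ\Pi$, and use the ambient measure $e^{-2H/T}dr\,dy$. Select $w+2$ atoms on $Y_1$. Fix all locations, all signs of the $r_i$, and all other weights.

Choose a unit vector $\gamma\in\mathbb R^{w+2}$, measurably in the locations, with $\sum\gamma_im(y_i)=0$. It has entries of both signs. The selected weights are thus fibred into segments parallel to $\gamma$, of length $\ell\le2$. On each segment $G$ is constant and $H$ is affine, and at each end a weight vanishes.

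Parametrize a segment by $\sigma=\ell\sin^2\theta$ with $0<\theta<\pi/2$. Since $dr_i=d\rho_i/2\sqrt{\rho_i}$, the conditional measure is proportional to $e^{-2H/T}\prod\rho_i^{-1/2}\,d\sigma$. The factors from the two weights that vanish at the ends are absorbed by

$$\frac{d\sigma}{\sqrt{\sigma(\ell-\sigma)}}=2\,d\theta .$$

The conditional measure is therefore $\varpi\,d\theta$, where $\varpi$ is log-convex in $\sigma$. Also $\rho_i\ge|\gamma_i|\min(\sigma,\ell-\sigma)$, so $|dr_i/d\theta|\le\sqrt2$.

Let $\mathcal Z$ be the set of $\theta$ within $\sqrt T$ of an end. On $\mathcal Z$, some selected weight is at most $2T$. From any other $\theta$, the density $\varpi$ is nondecreasing towards at least one end. Compare $\psi(\theta)$ with the values of $\psi$ in the part of $\mathcal Z$ at that end, and average over that part. This gives

$$\int\psi^2\varpi\,d\theta\le CT^{-1/2}\int_{\mathcal Z}\psi^2\varpi\,d\theta+C\int|\nabla\psi|^2\varpi\,d\theta .$$

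Integrate over the segments. Then repeat the argument for $Y_2,\dots,Y_n$, each time within the set where the earlier components already have light atoms. This is possible because the new segments do not change the earlier weights.

Finally, divide by $\epsilon^{w+1}$ and let $\epsilon\to0$. By the coarea formula, the measures converge weakly to $\pi$ times a positive continuous function independent of $T$. As $\Lambda$ is closed, (A.5) follows.

Apply (A.5) to $\psi=\zeta(H)\phi$, where the cutoff $\zeta$ is 0 below $\alpha$ and 1 above $\alpha'$. Steps 1 and 2 bound the resulting integrals over the band and over $\Lambda\cap\{H\ge\alpha\}$. This proves (A.3).

*Step 4: cooling.* For $t>0$, let $g_t$ be the smooth positive density of $X_t$. Put

$$\mathcal F(t)=\int\big(H+\tfrac T2\log g_t\big)g_t,\qquad \phi_t^2=g_te^{2H/T}.$$

Then $\|\phi_t\|=1$. Since $\int g_t\log g_t\ge0$, we have $\mathcal F\ge H^*$. The forward equation and $T'\le0$ give $\mathcal F'\le-T^2\mathcal E(\phi_t)$. Hence (A.3) yields, for $t_1$ large,

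$$\sup_t\int_{t_1}^tT^{2+n/2}\Big(\mathbb P\big(H(X_{t'})\ge\alpha'\big)-e^{-c/T}\Big)dt'<\infty .$$

Because $\int T^{2+n/2}=\infty$ and $T\to0$, it follows that $\liminf_t\mathbb P(H(X_t)\ge\alpha')=0$.

We may take $q\ge2$ to be an integer. As in (A.2), $L_T(H-\alpha')_+^{q+1}\le CT^q$ on $\{H\le\alpha''\}$. Therefore

$$\mathbb P\Big(\sup_{t'\ge t}H(X_{t'})\ge\alpha''\Big)\le\mathbb P\big(H(X_t)\ge\alpha'\big)+C\int_t^\infty T^q .$$

So $\limsup H(X_t)\le\alpha''$ almost surely, and $\alpha''$ is arbitrarily close to $H^*$. ∎

### Proof of Theorem 3.3

Choose $z_0,\dots,z_w$ with linearly independent vectors $m(z_j)$, and let $\mu$ be the average of these vectors. Let $f$ have a nondegenerate local minimum of value zero at each $z_j$, and be negative somewhere else.

The uniform measure on the $z_j$ gives a zero of $\Xi$ with $\lambda^*=0$, at which the derivative of $\Xi$ is invertible. By the implicit function theorem, all nearby data have a stationary measure $\nu$ with $w+1$ atoms and independent vectors $m(z_j)$. Its function $p$ has nondegenerate local minima of value zero on the support, and is negative somewhere.

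This measure is not optimal: add a small mass where $p<0$, adjust the other weights, and use (2.4). Let $h>H^*$ be its value. On $\mathcal M$ we have $H-h=\sum\rho_ip(y_i)$. So any $x^0\in\mathcal C_\nu$ with all atoms located on the support is a local minimizer. This proves (a).

If $N=w+1$, the locations determine the weights. By (2.2) and Lemma A.1, there is then a closed ball $D$ about $x^0$ such that $V>h$ and $b\ne0$ on $D\setminus\{x^0\}$. Choose $h<\alpha<\alpha'<\min_{\partial D}V$, and put

$$\theta(t)=\frac{2\log t}{\alpha'-\alpha},\qquad U=e^{\theta(t)(V-\alpha')}.$$

On $D\cap\{V\le\alpha'\}$,

$$(\partial_t+L_T)U\le\theta U\big(-\tfrac12|b|^2+CT+CT\theta\big).$$

If $c_0$ is small and $t$ is large, the right side is negative where $V\ge\alpha$. Elsewhere it is $O(t^{-2}\log t)$.

Thus, starting from $D\cap\{V<\alpha\}$ at a large time $t_1$, the probability of ever reaching the level $\alpha'$ is $O(\log t_1/t_1)$, which is less than one. The process lies in that set at time $t_1$ with positive probability. This proves (b). ∎
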